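\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
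\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\SL}{\mathrm{SL}_2(\mathbb{R})}

\title{Unrelaxed Resolvent Splitting with Minimal Lifting:\\ Linear Convergence and its Exponential Dependence on the Number of Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simi and Tam proved that the Malitsky--Tam resolvent splitting with relaxation parameter $\gamma\in(0,1)$ converges linearly when $n-1$ monotone operators are $L$-Lipschitz and the last is $\mu$-strongly monotone. Their rate degenerates at $\gamma=1$, although this is the value that gives the Douglas--Rachford algorithm when $n=2$. We determine what happens there. Linear convergence persists, in whichever order the operators are listed. However, the worst-case number of iterations needed to halve the error, which is polynomial in $n$ for each $\gamma<1$, becomes of exact order $(L+\sqrt{1+L^2})^{2n}/\mu$. We find the sharp exponent for essentially every order of the operators, and show that the same quantity determines how far $\gamma$ may exceed one. The slowdown is not confined to worst cases: through Anderson localization, it occurs with overwhelming probability for random bilinear saddle-point problems. Cocoercive operators do not cause it, and the primal-dual algorithm of Simi and Tam with $\gamma=1$ halves its error in $O(n^2)$ iterations.
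\end{abstract}

\section{Introduction}
Given $n\geq2$ maximally monotone operators $A_1,\dots,A_n$ on a real Hilbert space $\Hi$, we study the inclusion
\begin{equation}\label{eq:problem}
\text{find } x\in\Hi \text{ such that } 0\in A_1(x)+\dots+A_n(x).
\end{equation}
The following instance is the one to keep in mind.

\begin{example}\label{ex:saddle}
Let $\Phi_1,\dots,\Phi_n$ be smooth convex-concave functions. The saddle points of $\sum_i\Phi_i(u,v)$ are the solutions of \eqref{eq:problem} for $A_i=(\nabla_u\Phi_i,-\nabla_v\Phi_i)$. The simplest choice is $\Phi_i(u,v)=\theta_iuv$ with $\theta_i,u,v\in\R$. If $(u,v)$ is identified with $u+\iu v\in\Cx$, then $A_i$ is multiplication by $-\iu\theta_i$. This operator is skew and $|\theta_i|$-Lipschitz.
\end{example}

For $n=2$, problem \eqref{eq:problem} can be solved from the resolvents $J_{A_i}=(\Id+A_i)^{-1}$ by the \emph{Douglas--Rachford algorithm} \cite{LM}. Moursi and Vandenberghe \cite{MV} showed that this algorithm iterates a contraction if $A_1$ is Lipschitz and $A_2$ is strongly monotone. For general $n$, Malitsky and Tam \cite{MT} introduced the \emph{resolvent splitting with minimal lifting} $\bz^{k+1}=T_\gamma(\bz^k)$. Here $\gamma>0$ is a relaxation parameter, and $T_\gamma\colon\Hi^{n-1}\to\Hi^{n-1}$ is given by
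\begin{equation}\label{eq:MT}
T_\gamma(\bz)=\bz+\gamma\begin{pmatrix}x_2-x_1\\ \vdots\\ x_n-x_{n-1}\end{pmatrix},
\qquad
\left\{\begin{aligned}
x_1&=J_{A_1}(z_1)\\
x_i&=J_{A_i}(z_i+x_{i-1}-z_{i-1})&&\forall i\in\{2,\dots,n-1\}\\
x_n&=J_{A_n}(x_1+x_{n-1}-z_{n-1}).
\end{aligned}\right.
\end{equation}
For $\gamma\in(0,1)$, the iterates converge weakly whenever \eqref{eq:problem} has a solution. In the same range, Simi and Tam \cite[Lemma~3.4]{ST} proved that $T_\gamma$ is a contraction under the hypothesis
\begin{equation}\label{eq:ST}
A_1,\dots,A_{n-1}\text{ are $L$-Lipschitz},\qquad A_n\text{ is $\mu$-strongly monotone}.
\end{equation}
Linear convergence has since been established with variable stepsizes by Atenas, Simi and Tam \cite{AST}. For graph-based methods, Bredies, Chenchene and Naldi \cite[Proposition~3.11]{BCN} obtain strong convergence from one uniformly monotone operator in any position, provided the relaxation stays away from its limiting value.

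The decrease per iteration guaranteed in \cite{ST} under \eqref{eq:ST} carries the factor $\gamma(1-\gamma)$. It therefore says nothing about the \emph{unrelaxed} operator $T:=T_1$, which is the one that reduces to the Douglas--Rachford operator for $n=2$. There is a real obstacle at this value. For $n\geq3$ the operator $T$ need not be averaged \cite[Remark~4.4]{MT}, and under \eqref{eq:ST} it need not be a contraction (Remark~\ref{rem:examples}). The only convergence theorem for $T$ that we know of is \cite[Theorem~4.9]{MT}, which requires $n-1$ uniformly monotone operators. The proof of a second result in \cite{ST} also applies at $\gamma=1$, but it requires $n-1$ strongly monotone operators. This leads to our question: \emph{is one strongly monotone operator enough when $\gamma=1$, and if so, what is the price of removing the relaxation?}

We show that one is enough, and that the price is exponential in $n$. Suppose that $A_j$ is $\mu$-strongly monotone and that every operator except $A_\ell$ is $L$-Lipschitz. Set
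\begin{equation}\label{eq:md}
\lambda:=L+\sqrt{1+L^2},\qquad m:=\max\{\ell-1,n-\ell\},\qquad
d:=\begin{cases}j-1&\text{if }j<\ell,\\ \min\{\ell-1,n-\ell\}&\text{if }j=\ell,\\ n-j&\text{if }j>\ell.\end{cases}
\end{equation}
For $\mu\leq L/2$, and up to constants depending only on $L$, our results are as follows.
\begin{enumerate}[(a)]
\item The unrelaxed iteration converges linearly, and it halves the error within $\lambda^{2(m+d)}/\mu$ iterations (Theorem~\ref{thm:upper}). Under \eqref{eq:ST}, this number is $\lambda^{2n}/\mu$. For each fixed $\gamma<1$, it is at most polynomial in $n$ (Remark~\ref{rem:relaxed}).
\item For large $n$, this order is attained by linear operators on $\R^2$, even as an asymptotic rate, whenever $j=\ell$ or $|j-\ell|$ exceeds a constant (Theorem~\ref{thm:lower}). When $j\neq\ell$, the worst case therefore ranges from $\lambda^n/\mu$ to $\lambda^{4n}/\mu$ according to the order in which the operators are listed.
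\item In the setting of (b), convergence on all instances extends beyond $\gamma=1$ by a margin of exact order $\mu\lambda^{-2(m+d)}$.
\end{enumerate}
We also show that exponential slowness is typical. If the coefficients $\theta_1,\dots,\theta_{n-1}$ in Example~\ref{ex:saddle} are drawn independently from any bounded non-degenerate distribution, then with overwhelming probability the iteration stalls for an exponentially long time, however strongly monotone $A_n$ may be (Theorem~\ref{thm:random}).

The proofs rest on the observation that $T$ propagates a wave through a ring of $n$ scatterers, one for each operator. Linear recursions of this kind are classical models of layered media and transmission lines \cite{BK}, and we borrow three ideas from the study of waves. The upper bound is a discrete, nonlinear version of the sidewise energy estimates of control theory \cite{Zuazua}. The lower bound uses an exponentially concentrated mode, in the spirit of Castro and Zuazua \cite{CZ}. The random case uses the theory of random matrix products behind one-dimensional Anderson localization \cite{BL,CKM,Furstenberg}. Localization has been proposed as an obstacle to an algorithm before, in the quite different setting of adiabatic quantum optimization \cite{AKR}.

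Section~\ref{s:prelim} collects notation and known tools. Section~\ref{s:upper} proves linear convergence, and Section~\ref{s:lower} proves that the rate is sharp. Random operators are treated in Section~\ref{s:random}, and the primal-dual algorithm of \cite{ST} in Section~\ref{s:pd}. Section~\ref{s:conclusions} lists what remains open.

\section{Preliminaries}\label{s:prelim}
Our terminology follows \cite{BC}. An operator $A\colon\Hi\setto\Hi$ is \emph{monotone} if $\langle x-y,u-v\rangle\geq0$ whenever $u\in A(x)$ and $v\in A(y)$. It is \emph{$\mu$-strongly monotone}, for $\mu>0$, if $A-\mu\Id$ is monotone. The resolvent of a maximally monotone operator is single-valued, everywhere defined and nonexpansive. Products of Hilbert spaces carry the norm $\|\bz\|^2=\sum_i\|z_i\|^2$, and matrices carry the operator norm. A sequence converges \emph{$R$-linearly} if its distance to the limit is bounded by a geometric sequence with ratio less than one.

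The first tool is a discrete form of a standard integral inequality \cite[Theorem~8.1]{Komornik}.

\begin{proposition}\label{prop:decay}
Let $K>0$, and let $(E_k)_{k\in\N}$ be nonnegative and nonincreasing with $\sum_{t\geq k}E_t\leq KE_k$ for all $k$. Then $E_k\leq e^{1-k/K}E_0$ for all $k$.
\end{proposition}
\begin{proof}
The function $S(t):=\int_t^\infty E_{\lfloor u\rfloor}\,du$ satisfies $S\leq-KS'$ almost everywhere, so $S(t)\leq KE_0e^{-t/K}$. For $k\geq K$, the claim follows from $KE_k\leq S(k-K)$. For $k<K$, it follows from $E_k\leq E_0$.
\end{proof}

For $V\in\Cx$, define the \emph{transfer matrix}
$$M(V):=\begin{pmatrix}V&-1\\1&0\end{pmatrix}.$$
For real $V$, it belongs to the group $\SL$ of real $2\times2$ matrices with determinant one. The next two results are needed only in Section~\ref{s:random}.

\begin{theorem}[Furstenberg]\label{thm:Furstenberg}
Let $V_1,V_2,\dots$ be i.i.d.\ bounded real random variables that are not almost surely constant. Then there is $\chi>0$ such that $\frac1t\Ex\log\|M(V_t)\cdots M(V_1)\omega\|\to\chi$ as $t\to\infty$, uniformly over unit vectors $\omega\in\R^2$.
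\end{theorem}
\begin{proof}
See \cite{Furstenberg} and \cite[Part~A, Chapters~II--III, and Part~B, Chapter~II]{BL}.
\end{proof}

The following consequence is essentially \cite[Lemma~5.1]{CKM}.

\begin{proposition}\label{prop:moment}
Let $\theta_1,\theta_2,\dots$ be i.i.d.\ bounded real random variables that are not almost surely constant, and let $I\subseteq(0,\pi)$ be compact. For $\psi\in I$, set $V_i:=2\cos\psi+2\theta_i\sin\psi$. Then there are $s\in(0,1)$ and $c,C>0$ such that
$$\Ex\|M(V_t)\cdots M(V_1)\omega\|^{-s}\leq Ce^{-ct}$$
for all $t\in\N$, all $\psi\in I$ and all unit vectors $\omega\in\Cx^2$. The same bound holds with each $M(V_i)$ replaced by its inverse.
\end{proposition}
\begin{proof}
The matrices are real, and one of $\re\omega$ and $\im\omega$ has norm at least $1/\sqrt2$. We may therefore take $\omega\in\R^2$. Fix $\psi_0\in I$. By Theorem~\ref{thm:Furstenberg} and uniform continuity, there is $t_0$ such that $Z:=\log\|M(V_{t_0})\cdots M(V_1)\omega\|$ satisfies $\Ex Z\geq1$ for all unit $\omega$ and all $\psi$ near $\psi_0$. As $Z$ is uniformly bounded, $\Ex e^{-sZ}\leq1-s+O(s^2)\leq1-s/2$ for all small $s>0$. Conditioning on successive blocks of $t_0$ matrices gives the bound near $\psi_0$, and finitely many such neighborhoods cover $I$. Finally, $M(V)^{-1}$ is obtained from $M(V)$ by interchanging the two coordinates.
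\end{proof}

\section{Linear Convergence of the Unrelaxed Splitting}\label{s:upper}
In this section, we bound the rate of $T$ under the following assumption, which contains \eqref{eq:ST}.

\begin{assumption}\label{ass}
The operators $A_1,\dots,A_n$ are maximally monotone, and there are indices $j,\ell\in\{1,\dots,n\}$, possibly equal, and constants $\mu>0$, $\alpha\geq0$ and $L_i\geq0$ such that:
\begin{enumerate}[(i)]
\item $A_j$ is $\mu$-strongly monotone.
\item For $i\neq\ell$, the operator $A_i\colon\Hi\to\Hi$ satisfies
$$\|A_i(x)-A_i(y)\|\leq L_i\|x-y\|+\sqrt{\alpha\langle x-y,A_i(x)-A_i(y)\rangle}\quad\forall x,y\in\Hi.$$
\end{enumerate}
\end{assumption}

For $\alpha=0$, condition (ii) says that $A_i$ is $L_i$-Lipschitz. For $L_i=0$ and $\alpha>0$, it says that $A_i$ is $\frac1\alpha$-\emph{cocoercive}. Let $\lambda_i:=L_i+\sqrt{1+L_i^2}$ for $i\neq\ell$. With empty products equal to one, define
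\begin{equation}\label{eq:K}
\Lambda_i:=\begin{cases}\lambda_1\cdots\lambda_i&\text{if }0\leq i<\ell,\\ \lambda_{i+1}\cdots\lambda_n&\text{if }\ell\leq i\leq n,\end{cases}
\qquad\Lambda_*:=\min\{\Lambda_{j-1},\Lambda_j\},\qquad
K:=4\Bigl(3+\alpha n+\frac{\Lambda_*^2}{\mu}\Bigr)\sum_{i=1}^{n-1}\Lambda_i^2.
\end{equation}

We first rewrite $T$ so that all $n$ operators play the same role. Given $\bz\in\Hi^{n-1}$, let $\bz^+:=T(\bz)$ and let $x_1,\dots,x_n$ be as in \eqref{eq:MT}. Introduce the auxiliary vectors
$$z_0^+:=x_1,\qquad z_n:=x_1,\qquad w_0:=0,\qquad w_i:=z_i-x_i\quad\forall i\in\{1,\dots,n\}.$$
Then $x_i=J_{A_i}(z_i-w_{i-1})$ for every $i\in\{1,\dots,n\}$, and hence
\begin{equation}\label{eq:wave}
z_{i-1}^+=w_{i-1}+x_i,\qquad z_i=w_i+x_i,\qquad a_i:=w_i-w_{i-1}\in A_i(x_i)\qquad\forall i\in\{1,\dots,n\}.
\end{equation}
One may think of $z$ as a wave moving left and $w$ as a wave moving right. The $i$th operator scatters the incoming pair $(z_i,w_{i-1})$ into the outgoing pair $(z_{i-1}^+,w_i)$. The next lemma compares the waves on the two sides of one scatterer.

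\begin{lemma}\label{lem:local}
Let $x,w,w'\in\Hi$, and set $p:=w+x$, $p':=w'+x$ and $a:=w'-w$. Then the following hold.
\begin{enumerate}[(i)]
\item $\|p'\|^2-\|w'\|^2=\|p\|^2-\|w\|^2+2\langle x,a\rangle$.
\item Suppose $\langle x,a\rangle\geq0$ and $\|a\|\leq L\|x\|+\sqrt{\alpha\langle x,a\rangle}$, and let $\lambda=L+\sqrt{1+L^2}$. Then
$$\|(p',w')\|\leq\lambda\|(p,w)\|+\sqrt{2\alpha\langle x,a\rangle},$$
and the same holds with $(p,w)$ and $(p',w')$ interchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
(i):~Both sides equal $\|x\|^2+2\langle x,w'\rangle$.
(ii):~Let $u:=p+w$ and $u':=p'+w'$. The parallelogram law gives $\sqrt2\|(p,w)\|=\|(x,u)\|$ and $\sqrt2\|(p',w')\|=\|(x,u')\|$. Since $u'-u=2a$, the norms of $u$ and $u'$ differ by at most $2L\|x\|+2\sqrt{\alpha\langle x,a\rangle}$. Both inequalities follow, because the matrix $\left(\begin{smallmatrix}1&0\\2L&1\end{smallmatrix}\right)$ has norm $\lambda$.
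\end{proof}

Given a second point $\bar\bz$, we mark differences by a hat, so that $\hat z_i=z_i-\bar z_i$, $\hat x_i=x_i-\bar x_i$, and so on. Apply Lemma~\ref{lem:local}(i) to the differences in \eqref{eq:wave} and sum over $i\leq q$. This gives
\begin{equation}\label{eq:partial}
\|\hat x_1\|^2+\sum_{i=1}^{q-1}\|\hat z_i^+\|^2+\|\hat w_q\|^2+2\sum_{i=1}^q\langle\hat x_i,\hat a_i\rangle=\sum_{i=1}^q\|\hat z_i\|^2\qquad\forall q\in\{1,\dots,n\}.
\end{equation}
Since $\hat z_n=\hat x_1$, the case $q=n$ reads
\begin{equation}\label{eq:energy}
\|\hat\bz^+\|^2+\|\hat w_n\|^2+2\sum_{i=1}^n\langle\hat x_i,\hat a_i\rangle=\|\hat\bz\|^2.
\end{equation}
This is the identity behind \cite[Lemma~4.3]{MT} and \cite[Lemma~3.2]{ST}, and it shows that $T$ is nonexpansive. The loss in a single step may be zero. We therefore sum over the iterations first, and only then move along the ring.

\begin{lemma}\label{lem:sum}
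Suppose Assumption~\ref{ass} holds, and let $K$ be given by \eqref{eq:K}. Then
$$\sum_{k=0}^\infty\|T^k(\bz)-T^k(\bar\bz)\|^2\leq K\|\bz-\bar\bz\|^2\qquad\forall\bz,\bar\bz\in\Hi^{n-1}.$$
\end{lemma}
\begin{proof}
A superscript $k$ refers to the $k$th iterates of $\bz$ and $\bar\bz$, with $\hat z_0^{k+1}=\hat z_n^k=\hat x_1^k$. Fix $N\geq1$, and let all sums over $k$ run from $0$ to $N-1$. Set
$$E:=\|\hat\bz^0\|^2,\qquad X:=\sum_k\|\hat x_1^k\|^2,\qquad D_i:=2\sum_k\langle\hat x_i^k,\hat a_i^k\rangle\geq0.$$
Summing \eqref{eq:energy} and using strong monotonicity of $A_j$ gives
\begin{equation}\label{eq:budget}
\|\hat\bz^N\|^2+\sum_k\|\hat w_n^k\|^2+\sum_{i=1}^nD_i=E,\qquad\sum_k\|\hat x_j^k\|^2\leq\frac{E}{2\mu}.
\end{equation}
Define $P_1,\dots,P_n\geq0$ and $P_0',\dots,P_{n-1}'\geq0$ by
$$P_i^2:=\sum_k\|(\hat z_i^k,\hat w_i^k)\|^2,\qquad (P_i')^2:=\sum_k\|(\hat z_i^{k+1},\hat w_i^k)\|^2.$$
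Then $(P_0')^2=X$ and $P_n^2\leq X+E$, while $(P_i')^2-P_i^2=\|\hat z_i^N\|^2-\|\hat z_i^0\|^2$ for $1\leq i\leq n-1$. By Lemma~\ref{lem:local}(ii) and Minkowski's inequality,
$$P_i\leq\lambda_iP_{i-1}'+\sqrt{\alpha D_i},\qquad P_{i-1}'\leq\lambda_iP_i+\sqrt{\alpha D_i}\qquad\forall i\neq\ell.$$
We apply the first inequality inductively starting from $P'_0$, and the second starting from $P_n$. Recall that $\lambda_i\geq1$, and that $\sqrt{(u+v)^2+t^2}\leq\sqrt{u^2+t^2}+v$ for $u,v,t\geq0$. We find that $P_i$ and $P_i'$, where defined, are at most
\begin{align*}
&\Lambda_i\Bigl[\Bigl(X+\sum_{t=1}^{i}\|\hat z_t^N\|^2\Bigr)^{1/2}+\sum_{t=1}^i\sqrt{\alpha D_t}\Bigr]&&\text{if }i<\ell,\\
&\Lambda_i\Bigl[\Bigl(X+E+\sum_{t=i}^{n-1}\|\hat z_t^0\|^2\Bigr)^{1/2}+\sum_{t=i+1}^n\sqrt{\alpha D_t}\Bigr]&&\text{if }i\geq\ell.
\end{align*}
By \eqref{eq:budget} and the Cauchy--Schwarz inequality, it follows that
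\begin{equation}\label{eq:P}
P_i,\,P_i'\leq\Lambda_iW,\qquad\text{where }W:=\sqrt{X+2E}+\sqrt{\alpha nE}.
\end{equation}

It remains to bound $X$. Taking $q=j$ in \eqref{eq:partial} and using monotonicity of $A_1,\dots,A_{j-1}$ gives
$$\|\hat x_1^k\|^2\leq\sum_{i=1}^{j-1}\bigl(\|\hat z_i^k\|^2-\|\hat z_i^{k+1}\|^2\bigr)+\phi_k,\qquad\phi_k:=\|\hat z_j^k\|^2-\|\hat w_j^k\|^2-2\langle\hat x_j^k,\hat a_j^k\rangle.$$
Monotonicity of $A_j$ yields $\phi_k\leq\langle\hat x_j^k,\hat z_j^k+\hat w_j^k\rangle$, and Lemma~\ref{lem:local}(i) yields $\phi_k=\langle\hat x_j^k,\hat z_{j-1}^{k+1}+\hat w_{j-1}^k\rangle$. Summing over $k$ and using \eqref{eq:budget} and \eqref{eq:P}, we obtain
$$X\leq E+\sqrt{E/\mu}\,\min\{P_{j-1}',P_j\}\leq E+\sqrt{E/\mu}\,\Lambda_*W.$$
Consequently,
$$W^2\leq2X+4E+2\alpha nE\leq(6+2\alpha n)E+\frac{2\Lambda_*^2}{\mu}E+\frac{W^2}{2},$$
so $W^2\leq4(3+\alpha n+\Lambda_*^2/\mu)E$. Hence $\sum_k\|\hat\bz^k\|^2\leq\sum_{i=1}^{n-1}P_i^2\leq KE$, and we let $N\to\infty$.
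\end{proof}

This brings us to our first main result.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, and let $K$ be given by \eqref{eq:K}. Then the following hold.
\begin{enumerate}[(i)]
\item $T$ has a unique fixed point $\bz^*$, and
$$\|T^k(\bz)-T^k(\bar\bz)\|^2\leq e^{1-k/K}\|\bz-\bar\bz\|^2\qquad\forall k\in\N,\quad\forall\bz,\bar\bz\in\Hi^{n-1}.$$
\item If $1\leq\gamma\leq1+\frac1{8K}$, then every sequence $\bz^{k+1}=T_\gamma(\bz^k)$ converges $R$-linearly to $\bz^*$, and each $(x_i^k)_{k\in\N}$ converges $R$-linearly to the unique solution of \eqref{eq:problem}.
\item If $\alpha=0$, $L_i=L>0$ for all $i\neq\ell$, and $\mu\leq L/2$, then, in the notation of \eqref{eq:md},
$$K\leq\frac{8+12L}{1-\lambda^{-2}}\cdot\frac{\lambda^{2(m+d)}}{\mu}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i):~The estimate follows from \eqref{eq:energy}, Lemma~\ref{lem:sum} and Proposition~\ref{prop:decay}. In particular, $T^k$ is a contraction for $k>K$. Its unique fixed point is then the unique fixed point of $T$.

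(ii):~Let $\rho:=e^{-1/(2K)}$ and $U(\bz):=\sup_k\rho^{-k}\|T^k(\bz)-\bz^*\|$. By (i), the function $U$ is finite and $\sqrt e$-Lipschitz. It also satisfies $U(\bz)\geq\|\bz-\bz^*\|$ and $U(T(\bz))\leq\rho U(\bz)$. We have
$$\|T_\gamma(\bz)-T(\bz)\|=(\gamma-1)\|T(\bz)-\bz\|\leq2(\gamma-1)\|\bz-\bz^*\|.$$
Since $K\geq12$, it follows that
$$U(T_\gamma(\bz))\leq\Bigl(\rho+\frac{\sqrt e}{4K}\Bigr)U(\bz)\leq\Bigl(1-\frac1{15K}\Bigr)U(\bz).$$
Thus $\bz^k\to\bz^*$ $R$-linearly. At $\bz^*$, all the $x_i$ equal one point $x^*$, and \eqref{eq:wave} gives $\sum_ia_i=w_n=0$. So $x^*$ solves \eqref{eq:problem}, and it is the only solution by strong monotonicity. Each $x_i$ is a Lipschitz function of $\bz$, which gives the remaining claim.

(iii):~Here $\Lambda_*=\lambda^d$, $\sum_{i=1}^{n-1}\Lambda_i^2\leq2\lambda^{2m}/(1-\lambda^{-2})$ and $3\leq3L/(2\mu)$.
\end{proof}

\begin{remark}\label{rem:examples}
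The following examples show two ways in which the theorem cannot be strengthened.
\begin{enumerate}[(a)]
\item If $A_1=\dots=A_{n-1}=0$ and $A_n=\Id$, then $T(\bz)=(z_2,\dots,z_{n-1},z_1/2)$. Thus \eqref{eq:ST} holds, but $T^k$ is not a contraction for any $k\leq n-2$.
\item Strong monotonicity cannot be asked of the sum alone. On $\R^2$, take the monotone matrices
$$A_1=\begin{pmatrix}0&-\frac12\\ \frac12&0\end{pmatrix},\qquad A_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad A_3=\begin{pmatrix}0&\frac12\\-\frac12&1\end{pmatrix},$$
whose sum is positive definite. For $z_1=-z_2=(1,\frac12)$, we get $x_1=x_3=(1,0)$ and $x_2=(-1,-1)$. Hence $T(\bz)=-\bz$.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:relaxed}
For comparison, we record a quantitative form of the one-step argument of \cite{ST}. Let $\gamma\in(0,1)$, $\alpha=0$ and $L_i=L$. Since $T_\gamma=(1-\gamma)\Id+\gamma T$, identity \eqref{eq:energy} gives
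$$\Delta:=\|\hat\bz\|^2-\|T_\gamma(\bz)-T_\gamma(\bar\bz)\|^2\geq2\gamma\mu\|\hat x_j\|^2+\gamma(1-\gamma)\sum_{i=1}^{n-1}\|\hat x_{i+1}-\hat x_i\|^2.$$
We have $\hat w_i=\sum_{t\leq i}\hat a_t$ for $i<\ell$, and $\hat w_i=\hat x_1-\hat x_n-\sum_{t>i}\hat a_t$ for $i\geq\ell$. Hence $\|\hat z_i\|\leq(3+nL)\max_t\|\hat x_t\|$. Moreover, $\max_t\|\hat x_t\|\leq\|\hat x_j\|+\sum_i\|\hat x_{i+1}-\hat x_i\|$. The Cauchy--Schwarz inequality now yields
$$\|\hat\bz\|^2\leq n(3+nL)^2\Bigl(\frac1{2\gamma\mu}+\frac n{\gamma(1-\gamma)}\Bigr)\Delta.$$
For fixed $\gamma<1$, $L$ and $\mu$, the error is therefore halved within $O(n^4)$ iterations.
\end{remark}

\section{Sharpness of the Rate}\label{s:lower}
In this section, we construct instances that attain the bound in Theorem~\ref{thm:upper}(iii). We identify $\Hi=\R^2$ with $\Cx$, and a number $A\in\Cx$ with multiplication by $A$. This operator is $|A|$-Lipschitz. It is maximally monotone if $\re A\geq0$, and $\mu$-strongly monotone if $\re A\geq\mu$. For such operators, $T$ is a linear map on $\Cx^{n-1}$.

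The first lemma reduces the search for eigenvalues of $T$ to the discrete Schr\"odinger equation
\begin{equation}\label{eq:schr}
y_{i+1}+y_{i-1}=V_iy_i,\qquad\text{that is,}\qquad Y_i=M(V_i)Y_{i-1}\quad\text{for }Y_i:=(y_{i+1},y_i)\in\Cx^2.
\end{equation}

\begin{lemma}\label{lem:eigen}
Let $\eta\in\Cx\setminus\{0,1,-1\}$, let $A_1,\dots,A_n\in\Cx$ have nonnegative real parts, and set $V_i:=\eta+\eta^{-1}+(\eta-\eta^{-1})A_i$. Suppose $(y_0,\dots,y_{n+1})\neq0$ satisfies \eqref{eq:schr} for $i\in\{1,\dots,n\}$, together with
\begin{equation}\label{eq:bc}
y_1=\eta y_0,\qquad y_{n+1}=\eta^{-1}y_n+(\eta-\eta^{-1})\eta^{1-n}y_1.
\end{equation}
Then $\eta^2$ is an eigenvalue of $T$, and it remains one when the order of $A_1,\dots,A_n$ is reversed.
\end{lemma}
\begin{proof}
Set $\zeta:=\eta^2$ and $x_i:=\eta^iy_i$. For $0\leq i\leq n$, set $w_i:=(x_{i+1}-\zeta x_i)/(\zeta-1)$ and $z_i:=w_i+x_i$. Then
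\begin{equation}\label{eq:gauge}
w_i-w_{i-1}=\eta^i\,\frac{y_{i+1}+y_{i-1}-(\eta+\eta^{-1})y_i}{\eta-\eta^{-1}},
\end{equation}
so \eqref{eq:schr} is equivalent to $w_i-w_{i-1}=A_ix_i$. Likewise, \eqref{eq:bc} says that $w_0=0$ and $z_n=x_1$. It follows that $x_i=J_{A_i}(z_i-w_{i-1})$, so $x_1,\dots,x_n$ are the points that \eqref{eq:MT} generates from $\bz=(z_1,\dots,z_{n-1})$. Hence $T(\bz)_i=w_i+x_{i+1}=\zeta z_i$. Also $\bz\neq0$, since otherwise $y_1=y_2=0$ and $y$ would vanish.

Eliminating $y_0$ and $y_{n+1}$ turns \eqref{eq:schr} and \eqref{eq:bc} into a homogeneous $n\times n$ system. Its matrix has diagonal $(V_1-\eta^{-1},V_2,\dots,V_{n-1},V_n-\eta^{-1})$ and entries $-1$ next to the diagonal, with $-(\eta-\eta^{-1})\eta^{1-n}$ added in position $(n,1)$. Reflection in the antidiagonal preserves the determinant and produces the matrix of the reversed list. So the reversed system also has a nonzero solution.
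\end{proof}

For the rest of the section, fix $L>0$ and set
$$\varphi:=\arctan L,\qquad V_\circ:=2\cos\varphi,\qquad V_\star:=\frac2{\cos\varphi},\qquad
\mathcal V:=[V_\circ-L\sin\varphi,\,V_\circ+L\sin\varphi]\cup\{V_\star\}.$$
Note that $V_\star=V_\circ+2L\sin\varphi=\lambda+\lambda^{-1}$. The matrix $M(V_\circ)$ has eigenvalues $e^{\pm\iu\varphi}$, so its integer powers are bounded. The matrix $M(V_\star)$ has eigenvalues $\lambda^{\pm1}$, so it realizes the largest growth that Lemma~\ref{lem:local}(ii) allows. We shall take $\eta=e^{-\varepsilon+\iu\varphi}$ with $\varepsilon>0$ small, choose the numbers $V_i$, and recover the operators as $A_i=\mathcal A(V_i)$, where
$$\mathcal A(V):=\frac{V-\eta-\eta^{-1}}{\eta-\eta^{-1}}.$$

\begin{lemma}\label{lem:operators}
There is $\varepsilon_0>0$, depending only on $L$, such that the following hold for $\varepsilon\in(0,\varepsilon_0]$ and $V\in\Cx$.
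\begin{enumerate}[(i)]
\item If $|V-V_\circ|\leq\frac32L\sin\varphi$ or $V=V_\star$, then $|\mathcal A(V)|\leq L$.
\item If $\re V\leq V_\star$ and $\im V\geq0$, then $\re\mathcal A(V)\geq\frac{2\im V}{5\sin\varphi}$.
\item If $\re V=V_\circ$ and $\im V\geq-2\varepsilon\sin\varphi$, then $\re\mathcal A(V)\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\frac12(\eta+\eta^{-1})=\cosh\varepsilon\cos\varphi-\iu\sinh\varepsilon\sin\varphi$ and $\frac12(\eta-\eta^{-1})=-\sinh\varepsilon\cos\varphi+\iu\cosh\varepsilon\sin\varphi$. Therefore
$$|\mathcal A(V_\star)|^2=\frac{L^2\sin^2\varphi+(\cosh\varepsilon-1)^2}{\sin^2\varphi+\sinh^2\varepsilon},\qquad
\re\mathcal A(V)=\frac{(2\cosh\varepsilon-\cos\varphi\re V)\sinh\varepsilon+\cosh\varepsilon\sin\varphi\im V}{2(\sin^2\varphi+\sinh^2\varepsilon)}.$$
The first formula gives $|\mathcal A(V_\star)|\leq L$ once $\tanh(\varepsilon/2)\leq L$. On the disc in (i), we have $|\mathcal A(V)|\leq3L/4$ at $\varepsilon=0$, so (i) follows by uniform continuity. The second formula gives (ii) once $\sinh\varepsilon\leq\frac12\sin\varphi$. It also gives (iii), because $(2\cosh\varepsilon-2\cos^2\varphi)\sinh\varepsilon\geq2\varepsilon\cosh\varepsilon\sin^2\varphi$.
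\end{proof}

Next we show that, up to a bounded number of extra factors, the growth rate $\lambda$ is the only constraint on products of our transfer matrices.

\begin{lemma}\label{lem:steer}
There is $r\in\N$, depending only on $L$, such that for each $t\in\N$, every $g\in\SL$ with $\|g\|\leq\lambda^{t-r}$ is a product of exactly $t$ matrices $M(V)$ with $V\in\mathcal V$.
\end{lemma}
\begin{proof}
Let $\mathcal S_t$ be the set of products of exactly $t$ such matrices. Write $M_\circ:=M(V_\circ)$, and let $\mathcal G$ be the closure of $\{M_\circ^k:k\in\mathbb Z\}$, which is a compact group. We have
$$M(V_3)M(V_2)M(V_1)=\begin{pmatrix}V_1V_2V_3-V_1-V_3&1-V_2V_3\\V_1V_2-1&-V_2\end{pmatrix}.$$
Since $V_\circ\neq0$, every element of $\SL$ near $M_\circ^3$ has this form with $V_1,V_2,V_3$ near $V_\circ$. Thus $\mathcal UM_\circ^3\subseteq\mathcal S_3$ for some open neighborhood $\mathcal U$ of the identity. As $\mathcal G$ is compact, we may take $\mathcal U$ invariant under conjugation by $\mathcal G$. Then $\mathcal U^{\lfloor t/3\rfloor}M_\circ^t\subseteq\mathcal S_t$. The increasing open sets $\mathcal U^k$ cover the connected group $\SL$. For a compact set $\mathcal K\subseteq\SL$, we therefore have $\mathcal K\mathcal G\subseteq\mathcal U^k$ for large $k$. Hence $\mathcal K\subseteq\mathcal S_t$ for all $t\geq t_0(\mathcal K)$.

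Write $M(V_\star)=P\diag(\lambda,\lambda^{-1})P^{-1}$ with $P\in\SL$. Write $\|g\|=b\lambda^q$ with $b\in[1,\lambda)$ and an integer $0\leq q\leq t-r$. The singular value decomposition provides rotations $O_1,O_2$ such that
$$g=\bigl(O_1\diag(b,b^{-1})P^{-1}\bigr)\,M(V_\star)^q\,\bigl(PO_2\bigr).$$
The two outer factors lie in a compact set $\mathcal K$ that depends only on $L$. So $r:=2t_0(\mathcal K)$ has the required property.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{thm:lower}
For every $L>0$, there are constants $R$, $n_0$ and $C$ with the following property. Let $n\geq n_0$ and $\mu\in(0,L/2]$, let $j,\ell\in\{1,\dots,n\}$ satisfy $j=\ell$ or $|j-\ell|\geq R$, and let $\lambda,m,d$ be given by \eqref{eq:md}. Then there are monotone linear operators $A_1,\dots,A_n$ on $\R^2$ such that $A_j$ is $\mu$-strongly monotone, $A_i$ is $L$-Lipschitz for all $i\neq\ell$, and the following hold for some $\bz\neq0$.
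\begin{enumerate}[(i)]
\item $\|T^k(\bz)\|\geq\exp\bigl(-C\mu\lambda^{-2(m+d)}k\bigr)\|\bz\|$ for all $k\in\N$.
\item $\|T_\gamma^k(\bz)\|\to\infty$ for every $\gamma>1+C\mu\lambda^{-2(m+d)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct a solution of \eqref{eq:schr} and \eqref{eq:bc} that is very large at $\ell-1$ and very small at $j$. Reversing the order of the operators changes neither $m$ nor $d$. By Lemma~\ref{lem:eigen}, we may therefore assume $\ell-1\geq n-\ell$. Then $m=\ell-1$, and $d=n-j$ whenever $j\geq\ell$. Define
$$a:=\lambda^{\max\{d-R,0\}},\qquad b:=\begin{cases}\lambda^{\ell-2R}&\text{if }j<\ell,\\ \lambda^{\ell-R}&\text{if }j\geq\ell,\end{cases}\qquad\varepsilon:=\frac{C_1\mu}{a^2b^2},\qquad\eta:=e^{-\varepsilon+\iu\varphi}.$$
The integer $R\geq3$ and the constant $C_1$ will be chosen in terms of $L$, and $n_0$ is chosen last. Since $\ell>n/2$, taking $n_0$ large ensures that $1\leq a\leq b$ and $\varepsilon\leq\min\{\varepsilon_0,1/n\}$. The finitely many constants hidden in $O(\cdot)$ below depend only on $L$, and \emph{not} on $R$ or $C_1$. Throughout, $\beta$ is a number in $[\frac52\mu\sin\varphi,3\mu\sin\varphi]$.

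The \emph{flux} of $Y=(y',y)\in\Cx^2$ is $F(Y):=\im(y'\overline y)=-\det[\re Y,\im Y]$. Equation \eqref{eq:schr} implies
\begin{equation}\label{eq:flux}
F(Y_i)=F(Y_{i-1})+|y_i|^2\im V_i.
\end{equation}
We say that $Y$ has \emph{size} $\rho\geq1$ if $\|\re Y\|=O(\rho)$, $\|\im Y\|=O(1/\rho)$ and $0<1/F(Y)=O(1)$. Suppose $Y$ and $Y'$ have equal flux and sizes $\rho\leq\rho'$. Then $g:=[\re Y',\im Y'][\re Y,\im Y]^{-1}$ belongs to $\SL$, maps $Y$ to $Y'$, and satisfies $\|g^{-1}\|=\|g\|=O(\rho'/\rho)$. By Lemma~\ref{lem:steer}, we can fix $R$ so large that the following holds for such pairs.
\begin{quote}
$(*)$\quad If $\rho'/\rho\leq\lambda^{t+3-R}$, then each of $Y$ and $Y'$ is mapped to the other by a product of exactly $t$ matrices $M(V)$ with $V\in\mathcal V$.
\end{quote}
Finally, set $F_n:=\im\eta$ and $F_0:=|\eta|^{2(n-2)}F_n$. Then $e^{-2}\sin\varphi\leq F_0\leq F_n\leq1$.

\smallskip\noindent
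\emph{Step 1: the indices $i>\ell$.} We solve \eqref{eq:schr} backwards from $Y_n:=(\eta,1)$, which has size $1$ and flux $F_n$. We take $V_i:=V_\circ$ for $i>\ell$, with two exceptions.
\begin{itemize}
\item If $j\geq\ell$ and $d\geq R$, we use $(*)$ with $t=d$ to choose $V_{j+1},\dots,V_n\in\mathcal V$ such that $Y_j=(a,-\iu F_n/a)$.
\item If $j>\ell$, we take $V_j:=V_\circ+\iu\beta$.
\end{itemize}
The powers of $M(V_\circ)$ are bounded, so $\|Y_\ell\|=O(a)$ in all cases, and $|y_j|=O(1/a)$ if $j\geq\ell$.

We can also arrange that $y_\ell\neq0$. If $j\leq\ell$, this follows from $F(Y_\ell)=F_n\neq0$. If $j>\ell$, then $y_j\neq0$ for the same reason. Moreover, $y_\ell$ is a fixed nontrivial linear combination of $y_j$ and $y_{j-1}=(V_\circ+\iu\beta)y_j-y_{j+1}$. It vanishes for at most one value of $\beta$, which we avoid.

\smallskip\noindent
\emph{Step 2: the index $\ell$.} For $\Theta\geq0$, take $V_\ell:=-\Theta+\iu\beta$ if $j=\ell$, and $V_\ell:=-\Theta$ otherwise. The modulus of $y_{\ell-1}=V_\ell y_\ell-y_{\ell+1}$ is $O(a)$ at $\Theta=0$, and it tends to infinity with $\Theta$. Since $a\leq b$, we can choose $\Theta$ such that $b\leq|y_{\ell-1}|=O(b)$. Now multiply $y_{\ell-1},\dots,y_{n+1}$ by a common number of modulus one, so that $y_{\ell-1}>0$. This changes no modulus and no flux.

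\smallskip\noindent
\emph{Step 3: the left end.} Set $Y_0:=\eta^{n-2}y_n\,(\eta,1)$. Then $y_1=\eta y_0=\eta^{n-1}y_n$ and $y_{n+1}=\eta y_n$, so \eqref{eq:bc} holds. The vector $Y_0$ has size $1$ and flux $F_0$. If $j\geq\ell$, set $p:=0$.

If $j<\ell$, set $p:=j$ and solve \eqref{eq:schr} forwards as follows. If $d\geq R$, use $(*)$ with $t=d$ to choose $V_1,\dots,V_{j-1}\in\mathcal V$ such that $Y_{j-1}=(\iu F_0/a,a)$. Otherwise, take them all equal to $V_\circ$. Then take $V_j:=V_\circ+\iu\beta$. Either way, $|y_j|=O(1/a)$, and $Y_j=(V_jy_j-y_{j-1},y_j)$ has size $a$ and flux $F_0+\beta|y_j|^2$.

In all cases $F(Y_p)=O(1)$, and \eqref{eq:flux} gives
\begin{equation}\label{eq:delta}
\delta:=F(Y_{\ell-1})-F(Y_p)=F_n-F_0-\beta|y_j|^2,\qquad\text{so that}\qquad-O(\mu/a^2)\leq\delta\leq1.
\end{equation}

\smallskip\noindent
\emph{Step 4: joining the two pieces.} Take $V_{\ell-1}:=V_\circ+\iu\delta/y_{\ell-1}^2$ and $y_{\ell-2}:=V_{\ell-1}y_{\ell-1}-y_\ell$. By \eqref{eq:flux}, we have $F(Y_{\ell-2})=F(Y_p)$. Since $y_{\ell-1}$ is real, this means that $\im y_{\ell-2}=-F(Y_p)/y_{\ell-1}=O(1/b)$. Also $|y_{\ell-2}|=O(b)$, so $Y_{\ell-2}$ has size $b$.

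Let $t:=\ell-2-p$. If $j<\ell$, the ratio of the sizes of $Y_{\ell-2}$ and $Y_p$ is $b/a\leq\lambda^{\ell-d-R}=\lambda^{t+3-R}$. If $j\geq\ell$, it is $b=\lambda^{t+2-R}$. So $(*)$ supplies $V_{p+1},\dots,V_{\ell-2}\in\mathcal V$ that carry $Y_p$ to $Y_{\ell-2}$. We now have a nonzero solution of \eqref{eq:schr} and \eqref{eq:bc}.

\smallskip\noindent
\emph{Step 5: the operators.} By \eqref{eq:delta}, we can choose $C_1$ such that $\im V_{\ell-1}\geq-2\varepsilon\sin\varphi$. For large $n_0$, we also have $|\im V_{\ell-1}|=O(b^{-2})\leq L\sin\varphi$. Set $A_i:=\mathcal A(V_i)$. Lemma~\ref{lem:operators}(i) gives $|A_i|\leq L$ for $i\neq\ell$. Lemma~\ref{lem:operators}(ii)--(iii) give $\re A_i\geq0$ for all $i$, and $\re A_j\geq\mu$.

By Lemma~\ref{lem:eigen}, $T$ has an eigenvector $\bz$ with eigenvalue $\zeta=e^{-2\varepsilon+2\iu\varphi}$. Since $ab\geq\lambda^{m+d-3R}$, we have $\varepsilon\leq C_1\lambda^{6R}\mu\lambda^{-2(m+d)}$, which proves (i). The corresponding eigenvalue of $T_\gamma$ satisfies, for $\gamma>1$,
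$$|1-\gamma+\gamma\zeta|^2=1+\gamma\bigl[(\gamma-1)|1-\zeta|^2-(1-|\zeta|^2)\bigr]\geq1+\gamma\bigl[(\gamma-1)\sin^22\varphi-4\varepsilon\bigr].$$
This exceeds one when $\gamma-1>4\varepsilon/\sin^22\varphi$, which proves (ii).
\end{proof}

\begin{remark}\label{rem:order}
Theorems~\ref{thm:upper} and \ref{thm:lower} determine the worst-case number of iterations needed to halve the error, up to a factor depending only on $L$. If $j=\ell$, then $m+d=n-1$, so this number is $\lambda^{2n}/\mu$ wherever the exceptional operator is placed. If $j\neq\ell$, the order matters. The best choice puts the strongly monotone operator at an end and the non-Lipschitz operator in the middle, which gives $\lambda^n/\mu$. The choice $\ell=n$ and $j=n-R$ gives $\lambda^{4n}/\mu$.

The exponential factor can also be removed by a small stepsize. If every $A_i$ is replaced by $A_i/(nL)$, then all $\Lambda_i\leq e$, and \eqref{eq:K} gives $K=O(n^2L/\mu)$ for $\mu\leq L$.
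\end{remark}

\section{Slow Convergence for Random Operators}\label{s:random}
The operators of Section~\ref{s:lower} were finely tuned. In this section, we show that independent random operators from Example~\ref{ex:saddle} are also exponentially slow, from a starting point that does not depend on them.

Let $n\geq3$ and $A_i=-\iu\theta_i$ with $\theta_i\in[-L,L]$ for $i<n$. We cut the ring open by removing $A_n$. Given a state $\bz\in\Cx^{n-1}$ and an \emph{input} $u\in\Cx^2$, set $(w_0,z_{n-1}^+):=u$ and
\begin{equation}\label{eq:open}
x_i:=J_{A_i}(z_i-w_{i-1}),\qquad w_i:=z_i-x_i,\qquad z_{i-1}^+:=w_{i-1}+x_i\qquad\forall i\in\{1,\dots,n-1\}.
\end{equation}
This defines a new state $\bz^+=(z_1^+,\dots,z_{n-1}^+)$ and an \emph{output} $v:=(z_0^+,w_{n-1})$. Both depend linearly on $(\bz,u)$, and we write $\bz^+=Q\bz+Bu$.

\begin{lemma}\label{lem:open}
In the setting of \eqref{eq:open}, the following hold.
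\begin{enumerate}[(i)]
\item The map $(\bz,u)\mapsto(\bz^+,v)$ is unitary, and $Q$ has spectral radius less than one.
\item If $A_n\colon\R^2\setto\R^2$ is maximally monotone with $0\in A_n(0)$, then $\|T(\bz)-\bz^+\|\leq2\|u\|+\|v\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i):~The operators are skew, so summing Lemma~\ref{lem:local}(i) over $i<n$ gives $\|\bz^+\|^2+\|v\|^2=\|\bz\|^2+\|u\|^2$. In particular, $\|Q\|\leq1$. Suppose $Q\bz=\zeta\bz$ with $|\zeta|=1$, and take $u=0$. Then $v=0$, so $(z_0^+,w_0)=0$. Applying Lemma~\ref{lem:local}(ii) for $i=1,\dots,n-1$ in turn gives $(z_i,w_i)=0$. Hence $\bz=0$.

(ii):~Let $v^\circ$ be the output for the state $\bz$ and input zero, so that $\|v^\circ\|\leq\|u\|+\|v\|$. The vectors $T(\bz)$ and $Q\bz$ differ only in the last coordinate, where $Q\bz$ vanishes. In the evaluation of $T(\bz)$, the pair $(z_n,w_{n-1})$ in \eqref{eq:wave} equals $v^\circ$, and $\langle x_n,a_n\rangle\geq0$. So Lemma~\ref{lem:local}(i) gives $|T(\bz)_{n-1}|\leq\|v^\circ\|$. Since $\|Q\bz-\bz^+\|\leq\|u\|$, the claim follows.
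\end{proof}

For $|\zeta|=1$, set $\Psi(\zeta):=(\zeta\Id-Q)^{-1}B$. Thus $\bz=\Psi(\zeta)u$ is the state for which the input $u$ produces $\bz^+=\zeta\bz$. Let $q:=\lfloor n/2\rfloor$, let $\mathbf e_q$ be the $q$th coordinate vector of $\Cx^{n-1}$, and define
$$h(\zeta):=\Psi(\zeta)^*\mathbf e_q\in\Cx^2,\qquad\kappa:=\frac1{1+L^2},\qquad\Gamma:=\{\zeta:|\zeta|=1,\ 1-\re\zeta\geq\kappa/2\}.$$
All integrals below are with respect to normalized arc length on the unit circle. The next lemma says that, on $\Gamma$, the function $h$ has substantial mass concentrated in very narrow peaks.

\begin{lemma}\label{lem:peaks}
Let $\theta_1,\theta_2,\dots$ be i.i.d.\ random variables in $[-L,L]$ that are not almost surely constant. Set $\nu:=\int_\Gamma\|h\|^2$ and $\sigma:=\int_\Gamma\|h\|$. Then the following hold.
\begin{enumerate}[(i)]
\item $\int\Psi\Psi^*=\Id$ and $\nu\geq\kappa/4$.
\item There are $c,C>0$, independent of $n$, such that $\sigma\leq e^{-cn}$ with probability at least $1-Ce^{-cn}$.
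\end{enumerate}
\end{lemma}
\begin{proof}
(i):~By Lemma~\ref{lem:open}(i), we have $QQ^*+BB^*=\Id$ and $\Psi(\zeta)=\sum_{t\geq0}\zeta^{-t-1}Q^tB$. Hence $\int\Psi\Psi^*=\sum_tQ^tBB^*(Q^*)^t=\Id$, and similarly $\int\zeta\Psi\Psi^*=Q$. In particular, $\int\|h\|^2=1$ and $\int\zeta\|h\|^2=Q_{qq}$. From \eqref{eq:open}, we find $Q_{qq}=(1-J_{A_{q+1}})(1-J_{A_q})$. Since $|1-J_{A_i}|^2=\theta_i^2/(1+\theta_i^2)$, this gives $|Q_{qq}|\leq1-\kappa$. Therefore
$$\kappa\leq\int(1-\re\zeta)\|h\|^2\leq\frac\kappa2+2\nu.$$

(ii):~Write $\zeta\in\Gamma$ as $\zeta=\eta^2$ with $\eta=e^{\iu\psi}$, where $\psi$ ranges over a compact subset of $(0,\pi)$. Let $u$ be $(1,0)$ or $(0,1)$, and let $\bz=\Psi(\zeta)u$. The two resulting values of $|z_q|$ are the moduli of the entries of $h(\zeta)$. Define $z_0:=z_0^+/\zeta$, $x_0:=z_0-w_0$ and $x_n:=\zeta z_{n-1}-w_{n-1}$. Then
$$x_i=z_i-w_i,\qquad x_{i+1}=\zeta z_i-w_i\qquad\forall i\in\{0,\dots,n-1\}.$$
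By the computation in \eqref{eq:gauge}, the numbers $y_i:=\eta^{-i}x_i$ satisfy \eqref{eq:schr} for $1\leq i\leq n-1$, with $V_i=2\cos\psi+2\theta_i\sin\psi$. As $\zeta$ stays away from $1$, the norms $\|Y_i\|$ and $\|(z_i,w_i)\|$ are comparable, uniformly on $\Gamma$. Lemma~\ref{lem:open}(i) gives $\|v\|=\|u\|=1$, so $\|Y_0\|$ and $\|Y_{n-1}\|$ are $O(1)$.

If $u=(0,1)$, then $w_0=0$, so $Y_0$ is a multiple of $(\eta,1)$. Hence $Y_q$ is a multiple of a unit vector $\omega$ that depends only on $\theta_1,\dots,\theta_q$, and
$$|z_q|=O(\|Y_q\|)=O\bigl(\|M(V_{n-1})\cdots M(V_{q+1})\omega\|^{-1}\bigr).$$
If $u=(1,0)$, then $z_{n-1}=0$, so $Y_{n-1}$ is a multiple of $(1,\eta)$. Hence $Y_q$ is a multiple of a unit vector $\omega$ that depends only on $\theta_{q+1},\dots,\theta_{n-1}$, and
$$|z_q|=O\bigl(\|M(V_1)^{-1}\cdots M(V_q)^{-1}\omega\|^{-1}\bigr).$$
In each case, $\omega$ is independent of the matrices applied to it. Proposition~\ref{prop:moment} therefore gives $s\in(0,1)$ and $c'>0$ such that $\Ex\|h(\zeta)\|^s=O(e^{-c'n})$ uniformly on $\Gamma$. By H\"older's inequality,
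$$\sigma^{2-s}\leq\Bigl(\int_\Gamma\|h\|^s\Bigr)\Bigl(\int\|h\|^2\Bigr)^{1-s}=\int_\Gamma\|h\|^s.$$
Thus $\Ex\sigma^{2-s}=O(e^{-c'n})$, and Markov's inequality proves the claim with $c=c'/4$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\theta_1,\theta_2,\dots$ be i.i.d.\ random variables in $[-L,L]$ that are not almost surely constant. There are $c,C>0$ such that, for each $n\geq3$, the following holds with probability at least $1-Ce^{-cn}$. If $A_i=-\iu\theta_i$ for $i<n$, and $A_n$ is any maximally monotone operator on $\R^2$ with $0\in A_n(0)$, then
$$\|T^k(\mathbf e_{\lfloor n/2\rfloor})\|\geq\frac1{5\sqrt{1+L^2}}\qquad\text{for all }k\leq e^{cn}.$$
\end{theorem}
\begin{proof}
Let $\bz^k:=T^k(\mathbf e_q)$. We compare this sequence with
$$\bxi^k:=\frac1\nu\int_\Gamma\zeta^k\Psi(\zeta)h(\zeta).$$
By linearity, \eqref{eq:open} takes the state $\bxi^k$ to $\bxi^{k+1}$ under the input $\nu^{-1}\int_\Gamma\zeta^kh(\zeta)$. This input has norm at most $\sigma/\nu$. So does the output, because for each $\zeta$ the state $\Psi(\zeta)h(\zeta)$ with input $h(\zeta)$ has output of norm $\|h(\zeta)\|$. Lemma~\ref{lem:open} and nonexpansiveness of $T$ now give
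\begin{equation}\label{eq:shadow}
\|\bxi^{k+1}\|\geq\|\bxi^k\|-\frac\sigma\nu,\qquad\|\bz^{k+1}-\bxi^{k+1}\|\leq\|\bz^k-\bxi^k\|+\frac{3\sigma}\nu.
\end{equation}
We have $\nu\bxi^0=\Pi\mathbf e_q$, where $\Pi:=\int_\Gamma\Psi\Psi^*$ satisfies $0\preceq\Pi\preceq\Id$ and $\Pi_{qq}=\nu$. Hence $\xi_q^0=1$, and $\rho:=\|\bxi^0\|$ lies in $[1,\nu^{-1/2}]$. By Lemma~\ref{lem:peaks}(i),
$$\|\bxi^0\|-\|\bz^0-\bxi^0\|=\rho-\sqrt{\rho^2-1}\geq\frac1{2\rho}\geq\frac{\sqrt\kappa}4.$$
Together with \eqref{eq:shadow}, this yields $\|\bz^k\|\geq\sqrt\kappa/4-16k\sigma/\kappa$. The quantity $\sigma$ does not depend on $A_n$. For large $n$, the theorem follows from Lemma~\ref{lem:peaks}(ii) after halving $c$. The remaining values of $n$ are covered by enlarging $C$.
\end{proof}

If $A_n$ in Theorem~\ref{thm:random} is $\mu$-strongly monotone, then \eqref{eq:ST} holds and $\bz^*=0$. For instance, we may take random signs $\theta_i=\pm1$ and $A_n=\Id$. On these instances, any fixed $\gamma<1$ reaches a given accuracy in $O(n^4)$ iterations by Remark~\ref{rem:relaxed}, whereas $\gamma=1$ needs exponentially many.

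\section{Application to a Primal-Dual Algorithm}\label{s:pd}
Cocoercive operators contribute no factor to the products $\Lambda_i$. We use this to show that the primal-dual algorithm of \cite[Section~4]{ST} can be run unrelaxed at polynomial cost. Let $G\colon\Hi_1\to\Hi_2$ be a bounded linear map between real Hilbert spaces, and consider
\begin{equation}\label{eq:pd}
\min_{u\in\Hi_1}\ \sum_{i=2}^nf_i(u)+(g_2\Box\cdots\Box g_n)(Gu).
\end{equation}
Here $\Box$ denotes infimal convolution, and all functions are proper, lower semicontinuous and convex. The algorithm in question is \eqref{eq:MT} on $\Hi_1\times\Hi_2$, applied to
\begin{equation}\label{eq:pdops}
A_1(u,v)=(G^*v,-Gu),\qquad A_i(u,v)=\partial f_i(u)\times\partial g_i^*(v)\quad\forall i\in\{2,\dots,n\},
\end{equation}
where $g_i^*$ is the Fenchel conjugate of $g_i$. The hypotheses below are those of \cite[Assumption~4.1]{ST}, with the constants renamed.

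\begin{corollary}\label{cor:pd}
Let $\alpha,\mu>0$. For $2\leq i\leq n-1$, suppose $f_i$ has an $\alpha$-Lipschitz gradient and $g_i$ is $\frac1\alpha$-strongly convex. Suppose $f_n$ is $\mu$-strongly convex and $g_n$ has a $\frac1\mu$-Lipschitz gradient. Then Theorem~\ref{thm:upper}(i)--(ii) hold for the operators \eqref{eq:pdops} with
$$K=4(n-1)\Bigl(3+\alpha n+\frac1\mu\Bigr)\Bigl(\|G\|+\sqrt{1+\|G\|^2}\Bigr)^2.$$
In particular, for $\gamma=1$ the primal iterates converge $R$-linearly to the solution of \eqref{eq:pd}.
\end{corollary}
\begin{proof}
By \cite[Lemma~4.2]{ST}, the operators are maximally monotone, $A_1$ is $\|G\|$-Lipschitz, and $A_n$ is $\mu$-strongly monotone. For $2\leq i\leq n-1$, the operator $A_i$ is the $\alpha$-Lipschitz gradient of the convex function $(u,v)\mapsto f_i(u)+g_i^*(v)$. It is therefore $\frac1\alpha$-cocoercive by the Baillon--Haddad theorem \cite[Corollary~18.17]{BC}. So Assumption~\ref{ass} holds with $j=\ell=n$, $L_1=\|G\|$ and $L_2=\dots=L_{n-1}=0$. This gives $\Lambda_1=\dots=\Lambda_{n-1}=\lambda_1$ and $\Lambda_*=1$. The first component of the zero of $\sum_iA_i$ solves \eqref{eq:pd}, as shown in \cite[Section~4]{ST}.
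\end{proof}

\section{Conclusions}\label{s:conclusions}
One strongly monotone operator and $n-1$ Lipschitz operators make the unrelaxed Malitsky--Tam splitting converge linearly. The linear convergence that Moursi and Vandenberghe proved for the Douglas--Rachford algorithm therefore extends to every $n$. The factor $1-\gamma$ in the estimate of Simi and Tam nevertheless reflects a real effect. Without relaxation, skew operators can trap the error for a time that is exponential in $n$, and random ones typically do.

Three questions remain. First, Theorem~\ref{thm:lower} excludes the placements with $0<|j-\ell|<R$, and we do not claim that the upper bound is sharp for all of them. Second, we have not determined the best exponent $c$ in Theorem~\ref{thm:random}; it is natural to expect a formula in terms of the Lyapunov exponents $\chi$ of Theorem~\ref{thm:Furstenberg}. Third, the proof of Lemma~\ref{lem:sum} relies on the operators being arranged in a ring. It would be interesting to know which of the graph-based methods of \cite{BCN} converge at their limiting relaxation when only one operator is strongly monotone.

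\end{document}
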